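# Robust Markov Games with Independent Function Approximation: Optimal Accuracy Rate without Coverage under the Local Access Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning equilibria of distributionally robust Markov games faces two exponential barriers. The joint action space grows exponentially with the number of players, and the worst-case dynamics can concentrate on states that the nominal dynamics visit with exponentially small probability. Existing methods that avoid both barriers query arbitrary states or sample from adversarial dynamics. We show that it suffices to reset the nominal simulator to previously visited states. Our algorithm, Robust-Confident-FTRL, learns an $\varepsilon$-robust coarse correlated equilibrium with $\tilde O(\varepsilon^{-2})$ queries under independent linear function approximation. The remaining factors are polynomial, and no coverage condition is needed. The result applies to standard rectangular uncertainty sets, including $\chi^2$ balls and likelihood-ratio sets. When nature pays a strongly convex penalty, we also remove Bellman completeness: only the robust marginal $Q$-functions of policies need to be linear.

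## 1 Introduction

Multi-agent policies are often trained in a simulator and deployed under different dynamics. Robust Markov games model this mismatch by letting each player evaluate a policy under the worst transition kernel near the nominal one. A learner must then find an equilibrium for dynamics that it never observes.

Two difficulties arise. The first is the curse of multi-agency. Worst-case transitions are chosen separately for each joint action, and the bounds of Shi et al. (2024a) and Farhat et al. (2026) scale with $\prod_i A_i$. The second is coverage. If nature can double the probability of a transition, it can multiply the probability of a trajectory by $2^H$. Online learning is therefore exponentially hard even for one player (Du et al., 2023; He et al., 2025).

Shi et al. (2024b) and Gai and Shi (2026) avoid the first difficulty for *fictitious* uncertainty sets, which are centered at a kernel already averaged over the opponents' actions. They obtain the rate $\varepsilon^{-4}$ with random access to all states. The online algorithm of Gai and Shi (2026) instead samples from kernels inside the uncertainty set. Ghosh et al. (2026) use only nominal trajectories. Their function class models joint actions, and their bound contains a coefficient that measures the mismatch between nominal and worst-case dynamics.

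| Result | Uncertainty | Sampling protocol | Guarantee |
|---|---|---|---|
| Shi et al. (2024a) | rectangular, TV | random access | $SH^4\prod_iA_i\,\varepsilon^{-2}$ |
| Shi et al. (2024b) | fictitious, TV | random access | $SH^7\sum_iA_i\,\varepsilon^{-4}$ |
| Gai and Shi (2026) | fictitious, TV | random access | $d^3H^9\varepsilon^{-4}$ |
| Gai and Shi (2026) | fictitious, TV | online, adversarial kernels | regret $dAH^2\sqrt T$ |
| Theorem 1(i) | rectangular | local access | $\kappa^2m^3d^3H^6\varepsilon^{-2}$ |
| Theorem 1(ii), without completeness | rectangular, penalized | local access | $\mathrm{poly}(\kappa,m,d,H,\beta^{-1})\,\varepsilon^{-2}$ |

*Table 1. Logarithmic factors are omitted, and TV stands for total variation. The constant $\kappa$ measures the cost of estimating a single robust expectation. The uncertainty models differ between rows.*

This leaves the following question:

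> *Can robust equilibria be learned at the rate $\varepsilon^{-2}$ from a nominal simulator, without random access, without coverage, and without the curse of multi-agency?*

We answer it affirmatively under the local access model. We start from the method of Fan et al. (2024) for non-robust games. There, each player runs Follow-the-Regularized-Leader (FTRL) on its own core set, and rollouts of learned best responses expose uncovered states. A virtual algorithm with global information supplies the analysis.

### 1.1 Our Contribution

**Robust equilibria under the local access model.** Under the robust analogue of the independent linear assumption, we learn an $\varepsilon$-robust coarse correlated equilibrium (CCE) with $\tilde O(\kappa^2m^2d^3H^6\min\{\log S,m\}\varepsilon^{-2})$ queries. The dependence on $\varepsilon$ is optimal up to logarithms. To our knowledge, even for tabular games with these uncertainty sets, no bound polynomial in both $m$ and $H$ was known from nominal samples without random access or coverage.

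**Removing Bellman completeness.** For strongly convex penalties, we obtain the same rate assuming only that robust marginal $Q$-functions of policies are linear. We treat nature as one more deviating player and roll out its learned best response. This response cannot be played in the nominal simulator, so we emulate it by resampling. The rollouts detect uncovered states and cancel the first-order error in the regression targets.

**A paired virtual analysis.** We couple one execution of the algorithm with two virtual algorithms per player. In one, the player follows the learned policy at poorly estimated states. In the other, it deviates optimally there. Both produce the same estimate as the real algorithm, which bounds the gain from deviating.

### 1.2 Related Work

**Robust Markov Games.** In addition to the works above, Wang (2026) removes the dependence on joint actions for balls that may move mass outside the nominal support. Such sets lie outside our model, since a local learner may never encounter the states that they reach.

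**Robust RL with Function Approximation.** Tamar et al. (2014) require a contraction condition relating the uncertainty set to the sampling distribution. Panaganti et al. (2024) treat divergence penalties under completeness and coverage conditions. Lam et al. (2023) use repeated next-state samples for single-agent risk-aware learning. Multilevel estimation of nonlinear functionals (Blanchet and Glynn, 2015) was applied to robust optimization by Levy et al. (2020) and to robust $Q$-learning by Liu et al. (2022). We use a truncated version inside FTRL.

**RL under Local Access.** Core sets and virtual algorithms come from Yin et al. (2022) and Hao et al. (2022). Fan et al. (2024) combined them with the sampling scheme of Li et al. (2022) and the independent function classes of Cui et al. (2023) and Wang et al. (2023). The principle that regularization makes value errors second order was used by Grill et al. (2019) and Foster et al. (2025) for regularized agents. We apply it to nature. Our union bound over states uses pre-sampled trees in the manner of Kearns et al. (1999).

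## 2 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\mathrm{clip}_I$ for projection onto an interval $I$. The notation $\tilde O$ hides polylogarithmic factors in $m,d,H,A,B,\kappa,1/\beta,1/\varepsilon$ and $1/\delta$.

### 2.1 Robust Markov Games

There are $m$ players and $H$ steps. The finite state space has size $S$ and is divided into layers $\mathcal S_1,\dots,\mathcal S_{H+1}$. Statements about step $h$ concern states in $\mathcal S_h$, and play starts at $s_1$. Player $i$ has action set $\mathcal A_i$ of size $A_i\le A$. A joint action $\boldsymbol a$ has nominal transition law $P_h(\cdot\mid s,\boldsymbol a)$. It gives player $i$ a random reward in $[0,1]$ with mean $r_{h,i}(s,\boldsymbol a)$.

**Uncertainty model.** Player $i$ has a radius $\sigma_i\in(0,\infty]$, a penalty $\beta_i\ge0$, and a closed convex function $f_i:[0,\infty)\to[0,\infty]$ with $f_i(1)=0$. For distributions $q\ll p$, let $D_i(q\|p)=\sum_{s:p(s)>0}p(s)f_i(q(s)/p(s))$. Define

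$$
\rho_i(p,V)=\min\big\{\langle q,V\rangle+\beta_iD_i(q\|p):\ q\ll p,\ D_i(q\|p)\le\sigma_i\big\}. \tag{1}
$$

The choice $\beta_i=0$ gives a divergence ball, and $\sigma_i=\infty$ gives a pure penalty. Directly from (1),

$$
\min V\le\rho_i(p,V)\le\max V,\qquad \rho_i(p,V)-\rho_i(p,W)\le\max(V-W). \tag{2}
$$

We call the model *$\beta$-regularized* if, for every $i$, we have $\beta_i\ge\beta>0$ and $D_i(\cdot\|p)$ is 1-strongly convex in $\ell_1$. The KL and $\chi^2$ divergences have this convexity property, by the Pinsker and Cauchy–Schwarz inequalities respectively.

**Robust value function.** A Markov joint policy $\pi$ assigns a distribution over joint actions to each state. Its robust values satisfy $V^\pi_{H+1,i}=0$ and

$$
V^\pi_{h,i}(s)=\mathbb E_{\boldsymbol a\sim\pi_h(s)}\big[r_{h,i}(s,\boldsymbol a)+\rho_i(P_h(\cdot\mid s,\boldsymbol a),V^\pi_{h+1,i})\big].
$$

For a decision rule $\mu$ of the other players, define the marginal backup

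$$
(\mathcal T^\mu_{h,i}V)(s,a)=\mathbb E_{\boldsymbol a_{-i}\sim\mu(s)}\big[r_{h,i}(s,a,\boldsymbol a_{-i})+\rho_i(P_h(\cdot\mid s,a,\boldsymbol a_{-i}),V)\big].
$$

It is linear in $\mu$. The best-response values satisfy $V^{\dagger,\pi}_{H+1,i}=0$ and $V^{\dagger,\pi}_{h,i}(s)=\max_a(\mathcal T^{\pi_{h,-i}}_{h,i}V^{\dagger,\pi}_{h+1,i})(s,a)$.

**Robust CCE.** A policy $\pi$ is an *$\varepsilon$-robust CCE* if $V^{\dagger,\pi}_{1,i}(s_1)-V^\pi_{1,i}(s_1)\le\varepsilon$ for every $i$.

We assume that a single robust expectation can be estimated from samples.

**Assumption 1.** There is $\kappa\ge1$ with the following property. Fix a player $i$, a nominal law $p=P_h(\cdot\mid s,\boldsymbol a)$, a function $V$ with values in $[0,H]$, an integer $N\ge1$ and $\delta\in(0,1)$. If $\hat p$ is the empirical law of $N$ independent samples from $p$, then with probability at least $1-\delta$,

$$
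|\rho_i(\hat p,V)-\rho_i(p,V)|\le\kappa H\sqrt{\log(2N/\delta)/N}.
$$

**Lemma 1.** Assumption 1 holds with:

- (a) $\kappa=c$ for the likelihood-ratio set $\{q\le cp\}$, which gives conditional value-at-risk at level $1/c$;
- (b) $\kappa=1+H/(2\beta)$ for the pure $\chi^2$ penalty with weight $\beta$;
- (c) $\kappa=O(1+\sqrt\sigma)$ for the $\chi^2$ ball of radius $\sigma$;
- (d) $\kappa=2/p_0$ for the KL divergence with any radius and any penalty $\beta$.

In (d), $p_0=\max\{p_{\min},e^{-H/\beta}\}$, where $p_{\min}$ is the least positive nominal transition probability and $e^{-H/0}=0$.

### 2.2 Sampling Protocols

A query at $(s,\boldsymbol a)$ returns rewards and a next state from the nominal model, independently of earlier queries. Under **online access**, queries follow trajectories from $s_1$. Under **local access**, the learner may query $s_1$ or any state returned earlier. Under **random access**, it may query any state.

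The following example, in the spirit of Du et al. (2023) and He et al. (2025), shows why online access is insufficient. Each layer has a live state and a safe state, and play starts live. Safe states pay 1 and lead to safe states. A live state pays 0 and leads to each kind with probability $1/2$, except that in the last live state one of two actions pays 1. With the set $\{q\le2p\}$, nature keeps the process live. The robust value therefore depends entirely on a state that appears once in $2^{H-1}$ nominal episodes.

### 2.3 Independent Function Approximation

Player $i$ has features $\phi_i(s,a)\in\mathbb R^d$, for $a\in\mathcal A_i$, with $\|\phi_i\|_2\le1$. Fix $B\ge1$ and $\nu\ge0$. A function on $\mathcal S_h\times\mathcal A_i$ is *$\nu$-linear* if it is uniformly within $\nu$ of $\phi_i^\top\theta$ for some $\|\theta\|_2\le B$. A rule $\mu$ of the opponents is *log-linear* if it is a product of rules $\mu_j(a\mid s)\propto\exp(\phi_j(s,a)^\top w_j)$.

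**Assumption 2 (completeness).** For all $h$, $i$, log-linear $\mu$ and $V:\mathcal S_{h+1}\to[0,H-h]$, the function $\mathcal T^\mu_{h,i}V$ is $\nu$-linear.

**Assumption 3 (realizability).** The same conclusion holds for the functions $V=V^\pi_{h+1,i}$, where $\pi$ ranges over Markov joint policies.

Assumption 2 is the independent linear assumption with the robust backup in place of the nominal one, and it implies Assumption 3. Every tabular game satisfies it with $d=SA$, $B=H\sqrt d$ and $\nu=0$. For one player, Assumption 3 is the robust version of $Q^\pi$-realizability.

## 3 Algorithm and Guarantees for Robust Markov Games

### 3.1 The Robust-Confident-FTRL Algorithm

Given a target accuracy $\varepsilon\in(0,1)$, set

$$
\alpha=\frac{\varepsilon}{4H},\qquad\lambda=\Big(\frac{\alpha}{8B}\Big)^2,\qquad n=\lceil2d\log_2(1+1/\lambda)\rceil .
$$

**Core set expansion.** As in Fan et al. (2024), player $i$ keeps a core set $\mathcal D_{h,i}\subset\mathcal S_h\times\mathcal A_i$ with design matrix $\Lambda_{h,i}=\lambda I+\sum_{z\in\mathcal D_{h,i}}\phi_i(z)\phi_i(z)^\top$. The confident states are

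$$
\mathcal C_h=\{s:\ \phi_i(s,a)^\top\Lambda_{h,i}^{-1}\phi_i(s,a)\le1\text{ for all }i,a\},\qquad \mathcal C_{H+1}=\mathcal S_{H+1}.
$$

The routine Explore$(s,h)$ adds violating pairs $(s,a)$ to the corresponding core sets, one at a time, until $s\in\mathcal C_h$.

**Lemma 2.** No core set ever has more than $n$ elements.

**Algorithm 1: Robust-Confident-FTRL**

1. Start with empty core sets, run Explore$(s_1,1)$, and set $\hat V_{H+1,i}=0$.
2. For $h=H,\dots,1$:
   - For $k=1,\dots,K$:
     - Each player sets $\pi^k_{h,i}(a\mid s)\propto\exp\big(\eta\sum_{j<k}\hat Q^j_{h,i}(s,a)\big)$.
     - Each player obtains $y_z=\mathrm{Target}(h,i,z,\pi^k_{h,-i})$ for all $z\in\mathcal D_{h,i}$.
     - Each player sets $\hat Q^k_{h,i}=\phi_i^\top\Lambda_{h,i}^{-1}\sum_z\phi_i(z)y_z$.
   - Set $\hat\pi_h=\frac1K\sum_k\pi^k_{h,1}\times\dots\times\pi^k_{h,m}$.
   - Set $\hat V_{h,i}(s)=\mathrm{clip}_{[0,H-h+1]}\big(\frac1K\sum_k\langle\pi^k_{h,i}(s),\hat Q^k_{h,i}(s,\cdot)\rangle\big)$.
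3. Return $\hat\pi$.

*Restart rule.* If a query at step $t$ returns $s'\notin\mathcal C_{t+1}$, run Explore$(s',t+1)$ and restart line 2 with fresh samples.

Each attempt at line 2 is an *epoch*. By Lemma 2, there are at most $mHn+1$ epochs. Policies and values are stored through their regression coefficients and are evaluated only at encountered states.

### 3.2 Multilevel Backups

The opponents' joint action may be new in every round. Estimating its robust backup to accuracy $\varepsilon$ in each of $\varepsilon^{-2}$ rounds would cost $\varepsilon^{-4}$ queries. We use an estimator with small bias and logarithmic expected cost. It has an integer parameter $J\ge2$, and we write $g=\kappa H\sqrt{2J}$.

**Algorithm 2: Backup$(h,i,s,\boldsymbol a,W)$**

1. Draw $\ell\in\{0,\dots,J\}$ with $\mathbb P(\ell=j)=2^{-j}$ for $j\ge1$ and $\mathbb P(\ell=0)=2^{-J}$.
2. Query $(s,\boldsymbol a)$ a total of $2^\ell$ times. Let $R$ be the first reward of player $i$.
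3. For $j\le\ell$, let $u_j=\rho_i(\hat p_j,W)$, where $\hat p_j$ is the empirical law of the first $2^j$ next states.
4. With $I_\ell=[-3g2^{-\ell/2},3g2^{-\ell/2}]$, return
$$R+u_0+\mathbf 1\{\ell\ge1\}\,2^\ell\,\mathrm{clip}_{I_\ell}(u_\ell-u_{\ell-1}).$$

### 3.3 Rollouts of Nature's Best Response

Under completeness, one backup is a valid regression target. Under realizability alone, the error in $\hat V_{h+1,i}$ acts as misspecification, and regression can multiply it by $\sqrt n$ at every step. We correct for this error by adding Bellman residuals along a trajectory chosen by nature. The rollout depth $L$ is $1$ under completeness and $H$ under realizability.

**Algorithm 3: Target$(h,i,(s,a),\mu)$**

1. Set $s_h=s$ and $\boldsymbol a_h=(a,\boldsymbol a_{-i})$ with $\boldsymbol a_{-i}\sim\mu(s)$.
2. Set $y=\mathrm{Backup}(h,i,s_h,\boldsymbol a_h,\hat V_{h+1,i})$.
3. For $t=h+1,\dots,\min\{h+L-1,H\}$:
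   - Query $(s_{t-1},\boldsymbol a_{t-1})$ another $N$ times, and let $\hat p$ be the empirical next-state law.
   - Let $\hat q$ attain the minimum in $\rho_i(\hat p,\hat V_{t,i})$. Draw $s_t\sim\hat q$ and $\boldsymbol a_t\sim\hat\pi_t(s_t)$.
   - Add $\mathrm{Backup}(t,i,s_t,\boldsymbol a_t,\hat V_{t+1,i})-\hat V_{t,i}(s_t)$ to $y$.
4. Return $y$.

Every queried state is $s_1$ or was returned earlier, so local access suffices. The batch size $N$ will depend only logarithmically on $\varepsilon$, because the error in nature's response is multiplied by a value error that is already small.

### 3.4 Theoretical Results

**Theorem 1.** Let $\varepsilon,\delta\in(0,1)$. Suppose that Assumption 1 holds and $\varepsilon\ge64H\nu\sqrt n$. With the parameters of Appendix A.1, Algorithm 1 returns an $\varepsilon$-robust CCE with probability at least $1-\delta$ in each of the following cases.

(i) Assumption 2 holds and $L=1$. The expected number of queries is

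$$
\tilde O\Big(\frac{\kappa^2m^2d^3H^6}{\varepsilon^2}\min\{\log S,m\}\Big).
$$

(ii) Assumption 3 holds, the model is $\beta$-regularized, $\varepsilon\le\beta/(2\sqrt n)$, and $L=H$. The expected number of queries is

$$
\tilde O\Big(\frac{(1+\beta^{-2})\kappa^4m^2d^5H^{15}}{\varepsilon^2}\min\{\log S,mH\}\Big).
$$

When $\nu=0$, a larger target accuracy in (ii) is met by running the algorithm at accuracy $\tilde\Theta(\beta/\sqrt d)$. Both cases contain two-armed stochastic bandits, so the exponent of $\varepsilon$ cannot be improved. We do not claim optimality in the other parameters.

**Tabular games.** Case (i) gives $\tilde O(\kappa^2m^2S^3A^3H^6\varepsilon^{-2})$ queries. For $\chi^2$ balls and likelihood-ratio sets, this holds for every tabular game, with no condition on its transition probabilities.

**Computation.** The algorithm never enumerates states or joint actions. It uses polynomially many arithmetic operations and solutions of the convex program (1) on sampled states.

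**Role of the assumptions.** Completeness and regularization cannot both be dropped. This follows from a lower bound of Weisz et al. (2022), as we show in Appendix B.

**Proposition 1.** Consider $m=1$, $A=2$ and likelihood-ratio sets, under Assumption 3 with $\nu=0$. No algorithm returns an $\varepsilon$-optimal policy with probability $1-\delta$ on all such instances using $\mathrm{poly}(d,H,B,\kappa,1/\varepsilon,1/\delta)$ expected queries.

## 4 Conclusion

Resets to visited states suffice to learn robust equilibria from a nominal simulator at the optimal accuracy rate, with no coverage condition and no dependence on the number of joint actions beyond its logarithm. With a strongly convex penalty, realizability can replace completeness.

Two questions remain. The first is the optimal dependence on $d$, $H$ and $m$. The second is whether case (ii) extends to discounted problems, where there is no final layer from which to start the induction.

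## Appendix A: Proof of Theorem 1

### A.1 Parameters and Two Estimates

Let $\xi=\alpha/(4\sqrt n)$. Choose $J$ as the least integer $J\ge2$ such that

$$
3g\,2^{-J/2}\le\frac{\xi}{3L}. \tag{3}
$$

In case (i), set $N=0$. In case (ii), choose the least $N\ge2$ such that

$$
e_N:=2\kappa H\sqrt{\log(2N^2)/N}\le\frac{\beta}{288H^2n}. \tag{4}
$$

Set

$$
M=4gL2^{J/2},\qquad v=32g^2L^2(J+1),\qquad\eta=\min\Big\{\frac{\alpha}{12v},\frac1{M\sqrt n}\Big\}.
$$

Finally, let $K$ be the least positive integer with $K\ge12\iota/(\eta\alpha)$, where

$$
X=\min\big\{S,\ mHKn\,(A^m(2^J+N))^L\big\},\qquad \iota=\log\frac{2mH(mHn+1)(A+3)X}{\delta}.
$$

Such a $K$ exists because $\iota$ grows at most logarithmically in $K$.

The following two lemmas are proved in Appendix C.

**Lemma 3.** Fix $W:\mathcal S_{h+1}\to[0,H-h]$, and let $b$ be the output of Backup$(h,i,s,\boldsymbol a,W)$ with restarts disabled. Then

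$$
\big|\mathbb Eb-r_{h,i}(s,\boldsymbol a)-\rho_i(P_h(\cdot\mid s,\boldsymbol a),W)\big|\le3g2^{-J/2}.
$$

Moreover, $|b-c|\le4g2^{\ell/2}$ for every $c\in[0,H]$, and $\mathbb E2^\ell\le J+1$.

**Lemma 4.** Suppose the model is $\beta$-regularized. Fix a nominal law $p$ and functions $V,W$ with values in $[0,H]$ and $\|V-W\|_\infty\le\alpha$. Let $\hat p$ be the empirical law of $N\ge2$ samples from $p$, let $\hat q$ attain $\rho_i(\hat p,W)$, and put $\bar q=\mathbb E\hat q$. Then

$$
|\rho_i(p,V)-\rho_i(p,W)-\langle\bar q,V-W\rangle|\le\frac{\alpha^2}{2\beta}+\alpha\sqrt{\frac{2e_N}{\beta}}.
$$

In case (ii), we have $\alpha\le\beta/(8H\sqrt n)$. Together with (4), this makes each term on the right at most $\xi/(3H)$.

### A.2 The Virtual Algorithms

Fix an epoch and condition on everything before it. The core sets and confident sets are then fixed.

**Coupled simulator.** Give each of the at most $mHKn$ scheduled calls to Target an independent *tape*. A tape contains a tree of depth at most $L$, rooted at the core state of the call. Each non-leaf node has, for each joint action, $2^J+N$ children, which are independent simulator responses. Backup reads from the first $2^J$ children, and resampling reads the other $N$. After resampling a state, the call moves to the first of these $N$ children that carries it. The tape also contains independent uniform variables for the call's own random choices.

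A call visits each step at most once. Reading from the tapes therefore reproduces the law of the real epoch.

**Virtual updates.** Fix a player $i$ and a mode, either *follow* or *deviate*. The virtual algorithm executes line 2 of Algorithm 1 on the same tapes, with two changes:

- It never restarts.
- In player $i$'s calls to Target, the pair $(\hat V_{t,i},\hat\pi_t)$ is replaced by a pair $(\tilde V_t,\tilde\pi_t)$ defined below.

The virtual algorithm has its own $\hat Q$, $\pi^k$, $\hat\pi$ and $\hat V$, given at all states by the formulas of Algorithm 1. These symbols refer to the virtual algorithm until Section A.4.

Set $\tilde V_{H+1}=0$. Suppose $(\tilde V_t,\tilde\pi_t)$ has been defined for $t>h$, and put

$$
Z_{h+1}=\begin{cases}\tilde V_{h+1}&\text{in case (i)},\\ V^{\tilde\pi}_{h+1,i}&\text{in case (ii)},\end{cases}\qquad Q^k_h=\mathcal T^{\pi^k_{h,-i}}_{h,i}Z_{h+1}.
$$

The rule $\pi^k_{h,-i}$ is log-linear, so $Q^k_h$ is $\nu$-linear in both cases. After the $K$ rounds, define

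$$
U_h(s)=\frac1K\sum_k\langle\pi^k_{h,i}(s),Q^k_h(s,\cdot)\rangle,\qquad U^\dagger_h(s)=\max_a\frac1K\sum_kQ^k_h(s,a).
$$

Both lie in $[0,H-h+1]$. Call $s$ *accurate* if

$$
s\in\mathcal C_h,\qquad|\hat V_{h,i}(s)-U_h(s)|\le\alpha,\qquad U^\dagger_h(s)\le\hat V_{h,i}(s)+\alpha. \tag{5}
$$

Let $a^\dagger(s)$ attain the maximum in $U_h^\dagger(s)$, and define:

| State and mode | $\tilde V_h(s)$ | $\tilde\pi_h(s)$ |
|---|---|---|
| accurate, either mode | $\hat V_{h,i}(s)$ | $\hat\pi_h(s)$ |
| not accurate, follow | $U_h(s)$ | $\hat\pi_h(s)$ |
| not accurate, deviate | $U^\dagger_h(s)$ | $a^\dagger(s)\times\hat\pi_{h,-i}(s)$ |

In case (ii), $Z_h(s)=V^{\tilde\pi}_{h,i}(s)$ equals $U_h(s)$ in the first two rows and $U_h^\dagger(s)$ in the third. In case (i), $Z_h=\tilde V_h$. Hence, on every outcome,

$$
\|Z_h-\tilde V_h\|_\infty\le\alpha. \tag{6}
$$

All objects at step $h$ depend only on the tapes of calls launched at steps $t\ge h$.

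### A.3 Analysis of the Virtual Algorithms

**Lemma 5.** In follow mode, $\|\tilde V_1-V^{\hat\pi}_{1,i}\|_\infty\le2H\alpha$. In deviate mode, $V^{\dagger,\hat\pi}_{1,i}\le\tilde V_1+2H\alpha$.

*Proof.* In follow mode, $|\tilde V_h-U_h|\le\alpha$ at every state. The function $U_h$ is the robust backup of $Z_{h+1}$ under $\hat\pi_h$. By (2) and (6),

$$
\|\tilde V_h-V^{\hat\pi}_{h,i}\|_\infty\le\alpha+\|Z_{h+1}-V^{\hat\pi}_{h+1,i}\|_\infty\le2\alpha+\|\tilde V_{h+1}-V^{\hat\pi}_{h+1,i}\|_\infty .
$$

In deviate mode, $U^\dagger_h\le\tilde V_h+\alpha$ at every state. Linearity in the opponents' rule gives $U_h^\dagger(s)=\max_a(\mathcal T^{\hat\pi_{h,-i}}_{h,i}Z_{h+1})(s,a)$. By (2) and (6),

$$
\max(V^{\dagger,\hat\pi}_{h,i}-\tilde V_h)\le2\alpha+\max(V^{\dagger,\hat\pi}_{h+1,i}-\tilde V_{h+1}).
$$

Iterating the two recursions proves the lemma. ∎

Now fix $h$. Let $\mathbb E_k$ denote expectation conditional on the tapes of all calls launched at steps $t>h$ and of all calls at step $h$ in rounds before $k$. These tapes determine $\pi^k_h$ and $Q^k_h$.

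**Lemma 6.** Player $i$'s targets $y_z$ in round $k$ are conditionally independent and satisfy

$$
|y_z|\le M,\qquad\mathbb E_ky_z^2\le v/2,\qquad|\mathbb E_ky_z-Q^k_h(z)|\le\xi .
$$

*Proof.* Independence holds because the calls use distinct tapes. A target is a sum of at most $L$ terms, so Lemma 3 gives $|y_z|\le4g\sum_t2^{\ell_t/2}\le M$. By Cauchy–Schwarz,

$$
\mathbb E_ky_z^2\le16g^2L\sum_t\mathbb E2^{\ell_t}\le v/2.
$$

In case (i), the bias bound follows from Lemma 3 and (3).

In case (ii), write $\Delta_t=(Z_t-\tilde V_t)(s_t)$ and $\Delta_{H+1}=0$. Let $b_t$ be the output of Backup at step $t$, and put

$$
G_t=r_{t,i}(s_t,\boldsymbol a_t)+\rho_i(P_t(\cdot\mid s_t,\boldsymbol a_t),Z_{t+1}).
$$

For $t<H$, the conditional law of $s_{t+1}$ given $(s_t,\boldsymbol a_t)$ is the law $\bar q$ of Lemma 4 with $W=\tilde V_{t+1}$. By (6), that lemma applies with $V=Z_{t+1}$. Combining it with Lemma 3 and (3) gives

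$$
\big|\mathbb E_kb_t-\mathbb E_k[G_t-\Delta_{t+1}]\big|\le\xi/H .
$$

For $t=H$, the same bound follows from Lemma 3 alone.

We have $\mathbb E_kG_h=Q^k_h(z)$. For $t>h$, we have $\mathbb E_kG_t=\mathbb E_kZ_t(s_t)$, since $\boldsymbol a_t\sim\tilde\pi_t(s_t)$ and $Z_t=V^{\tilde\pi}_{t,i}$. Thus the conditional mean of $y_z=b_h+\sum_{t>h}(b_t-\tilde V_t(s_t))$ is within $\xi$ of

$$
Q^k_h(z)-\mathbb E_k\Delta_{h+1}+\sum_{t=h+1}^H\mathbb E_k[\Delta_t-\Delta_{t+1}]=Q^k_h(z).\qquad∎
$$

**Lemma 7.** Each fixed $s\in\mathcal C_h$ is accurate with probability at least $1-(A+3)e^{-\iota}$.

*Proof.* We omit the indices $h,i$ and the argument $s$.

**Regression.** Write $\hat Q^k(a)=\sum_zw_zy_z$ with $w_z=\phi(a)^\top\Lambda^{-1}\phi(z)$. Since $s$ is confident,

$$
\sum_zw_z^2\le\phi(a)^\top\Lambda^{-1}\phi(a)\le1,\qquad\sum_z|w_z|\le\sqrt n .
$$

Let $\theta$ witness that $Q^k$ is $\nu$-linear. Then

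$$
\Big|\sum_zw_z\phi(z)^\top\theta-\phi(a)^\top\theta\Big|=\lambda|\phi(a)^\top\Lambda^{-1}\theta|\le\sqrt\lambda B=\alpha/8 .
$$

By Lemma 6 and $\nu\le\alpha/(16\sqrt n)$,

$$
|\mathbb E_k\hat Q^k(a)-Q^k(a)|\le\sqrt n(\xi+\nu)+\alpha/8+\nu\le\alpha/2. \tag{7}
$$

Conditional independence bounds the conditional variance of $\hat Q^k(a)$ by $v/2$. Therefore

$$
|\hat Q^k(a)|\le M\sqrt n\le1/\eta,\qquad\mathbb E_k\hat Q^k(a)^2\le v/2+(H+1)^2\le v. \tag{8}
$$

**Concentration.** We use a standard argument (see Beygelzimer et al., 2011). Suppose an adapted sequence satisfies $|Y_k|\le1/\eta$ and $\mathbb E_kY_k^2\le v$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives $\mathbb E_ke^{\eta Y_k}\le\exp(\eta\mathbb E_kY_k+\eta^2v)$. By Markov's inequality, with probability at least $1-e^{-\iota}$,

$$
\frac1K\sum_k(Y_k-\mathbb E_kY_k)\le\gamma:=\eta v+\frac{\iota}{\eta K}\le\frac\alpha6. \tag{9}
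$$

Apply this to the following at most $A+3$ sequences:

$$
-\hat Q^k(a)\ \text{ for each }a,\qquad\pm\langle\pi^k,\hat Q^k\rangle,\qquad\eta\langle\pi^k,(\hat Q^k)^2\rangle .
$$

The first two kinds meet the conditions by (8) and Jensen's inequality. The last lies in $[0,1/\eta]$ and has conditional mean at most $\eta v$, so it meets them too. Assume that (9) holds for all these sequences.

**Regret.** Let $\bar Y=\frac1K\sum_k\langle\pi^k,\hat Q^k\rangle$. By (7) and (9), $|\bar Y-U|\le\gamma+\alpha/2\le\alpha$.

For each action $a$, the exponential-weights potential gives

$$
\eta\sum_k\hat Q^k(a)-\log A\le\sum_k\log\langle\pi^k,e^{\eta\hat Q^k}\rangle\le\eta K\bar Y+\eta^2\sum_k\langle\pi^k,(\hat Q^k)^2\rangle .
$$

Divide by $\eta K$, and use (9) and $\log A\le\iota$. This yields $\frac1K\sum_k\hat Q^k(a)\le\bar Y+2\gamma$. Another use of (7) and (9) gives

$$
U^\dagger\le\bar Y+3\gamma+\alpha/2\le\bar Y+\alpha.
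$$

Since $U$ and $U^\dagger$ lie in $[0,H-h+1]$, clipping $\bar Y$ to this interval preserves both bounds. This proves (5). ∎

### A.4 Analysis of the Main Algorithm

**States that can be encountered.** Let $\mathcal X_1=\{s_1\}$. For $1<t\le H$, let $\mathcal X_t$ consist of all step-$t$ states in the trees of calls launched at steps $h<t$. Then $|\mathcal X_t|\le X$.

The set $\mathcal X_t$ depends only on tapes launched at steps $h<t$, while accuracy at step $t$ depends only on the other tapes. We may therefore condition on $\mathcal X_t$ and apply Lemma 7 to its elements.

Let $\mathcal E$ be the event that, in all $2m$ virtual algorithms and for all $t\le H$, every state in $\mathcal X_t\cap\mathcal C_t$ is accurate. Then

$$
\mathbb P(\mathcal E^c)\le2mHX(A+3)e^{-\iota}=\frac{\delta}{mHn+1}.
$$

This bound holds conditionally on the past of each epoch. Hence, with probability at least $1-\delta$, the event $\mathcal E$ holds in every epoch that starts.

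**Coupling.** Suppose that $\mathcal E$ holds and the real epoch finishes without a restart. We claim that every virtual algorithm computes the same targets as the real one. The proof is by induction on the calls in execution order.

Consider a call launched at step $h$. By the induction hypothesis, the real and virtual algorithms have the same current rule $\pi^k_h$ and the same $\hat V_t,\hat\pi_t$ for $t>h$. Every step-$t$ state returned during the real call, with $h<t\le H$, lies in $\mathcal X_t$. It also lies in $\mathcal C_t$, because there was no restart. It is therefore accurate, so $\tilde V_t=\hat V_{t,i}$ and $\tilde\pi_t=\hat\pi_t$ at that state. The virtual call reads the same tape, makes the same choices and returns the same target. This proves the claim.

All regression coefficients now agree. Thus $\hat\pi$ and $\hat V$ agree at every state across the real and virtual algorithms. Since $s_1$ is accurate, both virtual algorithms of player $i$ have $\tilde V_1(s_1)=\hat V_{1,i}(s_1)$. Lemma 5 gives

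$$
V^{\dagger,\hat\pi}_{1,i}(s_1)\le\hat V_{1,i}(s_1)+2H\alpha\le V^{\hat\pi}_{1,i}(s_1)+4H\alpha .
$$

Since $4H\alpha=\varepsilon$, the output is an $\varepsilon$-robust CCE.

**Number of queries.** By Lemma 3, the expected number of queries is at most

$$
(mHn+1)\cdot mHKn\cdot L(J+1+N).
$$

Minimality of $J$ gives $J=\tilde O(1)$ and $2^{J/2}=O(gL\sqrt n/\alpha)$. Hence $1/\eta=\tilde O(\kappa^2H^2L^2d/\alpha)$. Also $\iota=\tilde O(\min\{\log S,mL\})$, so

$$
K=\tilde O\big(\kappa^2H^4L^2d\,\varepsilon^{-2}\min\{\log S,mL\}\big).
$$

In case (i), $L=1$ and $N=0$. In case (ii), $L=H$ and $N=\tilde O(1+\kappa^2H^6d^2/\beta^2)$. Substitution proves both bounds. ∎

## Appendix B: Proof of Proposition 1

Weisz et al. (2022, Theorem 1) prove the following. Consider horizon-$H$ MDPs with deterministic transitions, random rewards in $[0,1]$, and $A_0=\lceil\min\{d^{1/4},H^{1/2}\}\rceil$ actions. Suppose $q^\star=\phi^\top\theta^\star$ with $\|\phi\|_2\le1$ and $\|\theta^\star\|_2\le B_0$. A planner is called at each step of an episode to select an action. For suitable constants $B_0,\delta_0>0$ and all large $d,H$, any planner that is $\delta_0$-optimal on this class needs $2^{\Omega(A_0)}$ expected queries in some call.

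Take such an MDP, a state $s$, and two actions $a,a'$. We build a robust MDP whose first decision has reward zero and selects the next state $(s,a)$ or $(s,a')$. Later decisions have no effect. At a state $(x,b)$, simulate action $b$ at $x$ in the original MDP, obtaining $(R,x')$. Pay $1-R$ and move to $(x',b')$, with $b'$ uniform. Each query to this model costs at most one query to the original.

Use the set $\{q\le A_0p\}$, so that $\kappa=A_0$ and nature may choose $b'$ freely. By backward induction, the robust value of $(x,b)$ with $j$ steps left is $j-q^\star(x,b)$ under every policy. Assumption 3 thus holds with the features $(1,\phi)/\sqrt2$ and $B=\sqrt2(H+B_0)$.

Under an $\varepsilon$-optimal policy, the less likely first choice has $q^\star$-value at least $\max\{q^\star(s,a),q^\star(s,a')\}-2\varepsilon$. Hence $A_0-1$ successive comparisons find an action within $2A_0\varepsilon$ of optimal, except with probability $A_0\delta$. The resulting planner loses at most $H(2A_0\varepsilon+HA_0\delta)$. This is at most $\delta_0$ for inverse-polynomial $\varepsilon$ and $\delta$, so a polynomial query bound would contradict the cited theorem. ∎

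## Appendix C: Proof of Auxiliary Results

### C.1 Proof of Lemma 1

Let $\omega=\sup_t|\hat p(V\le t)-p(V\le t)|$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\omega\le\sqrt{\log(2/\delta)/(2N)}$ with probability at least $1-\delta$. For Lipschitz $u$, integration by parts gives

$$
|\langle\hat p-p,u(V)\rangle|\le\omega\int_0^H|u'|. \tag{10}
$$

**Parts (a) and (b).** Lagrange duality gives

$$
\rho(p,V)=\max_{t\in[0,H]}\{t+\langle p,u(V-t)\rangle\}.
$$

In (a), $u(x)=c\min\{x,0\}$. In (b), $u(x)=\min_{z\ge0}\{zx+\beta(z-1)^2\}$, whose derivative is $(1-x/(2\beta))_+$. In both cases $|u'|\le\kappa$ on $[-H,H]$, and (10) applies uniformly in $t$.

**Part (c).** The dual formula for a $\chi^2$ ball (Iyengar, 2005; Shi et al., 2023) is

$$
\rho(p,V)=\max_{t\in[0,H]}\Big\{\langle p,V\wedge t\rangle-\sqrt{\sigma\,\mathrm{Var}_p(V\wedge t)}\Big\}.
$$

The objective is $(1+\sqrt\sigma)$-Lipschitz in $t$. Restricting $t$ to multiples of $H/N$ changes the maximum by at most $(1+\sqrt\sigma)H/N$.

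The case $N=1$ follows from (2), so let $N\ge2$ and fix a grid point. By Hoeffding's inequality, the sample mean errs by more than $H\sqrt{x/(2N)}$ with probability at most $2e^{-x}$. By Maurer and Pontil (2009, Theorem 10), the square root of the unbiased sample variance errs by more than $H\sqrt{2x/(N-1)}$ with probability at most $2e^{-x}$. This square root differs from $\sqrt{\mathrm{Var}_{\hat p}(V\wedge t)}$ by at most $H/N$. A union bound with $x=\log(4(N+1)/\delta)\le3\log(2N/\delta)$ proves the claim.

**Part (d).** Duality gives

$$
\rho(p,V)=\sup_{b\ge\beta,\ b>0}\big\{-b\log\langle p,e^{-V/b}\rangle-(b-\beta)\sigma\big\},
$$

where only $b=\beta$ is used if $\sigma=\infty$, understood as a limit when $\beta=0$. Shift $V$ so that its minimum on the support of $p$ is zero. Then $\langle p,e^{-V/b}\rangle\ge p_0$. By (10), replacing $p$ with $\hat p$ changes this quantity by at most $\omega\min\{1,H/b\}$.

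If $\omega\le p_0/2$, each term in the supremum changes by at most $2H\omega/p_0$. Otherwise the same bound on the change in $\rho$ follows from (2). ∎

### C.2 Proof of Lemma 2

Each insertion at least doubles $\det\Lambda_{h,i}$. After $j$ insertions, the trace bound gives $2^j\le(1+j/(d\lambda))^d$. With $x=j/d$, this implies $2^x\le(1+x)(1+1/\lambda)$.

If $x\ge6$, then $1+x\le2^{x/2}$, so $x\le2\log_2(1+1/\lambda)$. If $x<6$, the same bound holds because $\lambda\le1/64$. ∎

### C.3 Proof of Lemma 3

Generate all $2^J$ samples in advance, independently of $\ell$, and let $\rho$ denote the true robust expectation. Apply Assumption 1 with $2^j$ samples and failure probability $2^{-J}$. Since $(2J+1)\log2\le2J$ for $J\ge2$,

$$
\mathbb P\big(|u_j-\rho|>g2^{-j/2}\big)\le2^{-J}\qquad(0\le j\le J).
$$

As $1+\sqrt2\le3$, clipping changes $u_j-u_{j-1}$ with probability at most $2\cdot2^{-J}$, and it changes it by at most $H$. Without clipping, the mean of $b$ telescopes to $r_{h,i}(s,\boldsymbol a)+\mathbb Eu_J$. The total bias is therefore at most

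$$
g2^{-J/2}+(2J+1)H2^{-J}\le3g2^{-J/2},
$$

where we used $(2J+1)2^{-J/2}\le4$ and $g\ge2H$.

Since $R+u_0\in[0,H]$, we have $|b-c|\le H+3g2^{\ell/2}\le4g2^{\ell/2}$. Finally, $\mathbb E2^\ell=J+2^{-J}$. ∎

### C.4 Proof of Lemma 4

Let $\mathcal U$ be the feasible set in (1). Put $\Phi(q)=\langle q,W\rangle+\beta_iD_i(q\|p)$, and let $q^\star$ minimize $\Phi$ over $\mathcal U$. Strong convexity gives

$$
\Phi(q)\ge\rho_i(p,W)+\tfrac\beta2\|q-q^\star\|_1^2\qquad(q\in\mathcal U). \tag{11}
$$

We have $\rho_i(p,V)=\min_{q\in\mathcal U}\{\Phi(q)+\langle q,V-W\rangle\}$. Taking $q=q^\star$ bounds this from above. Using (11) and $\frac\beta2x^2-\alpha x\ge-\frac{\alpha^2}{2\beta}$ bounds it from below. Together,

$$
-\frac{\alpha^2}{2\beta}\le\rho_i(p,V)-\rho_i(p,W)-\langle q^\star,V-W\rangle\le0. \tag{12}
$$

The divergence is jointly convex and $\mathbb E\hat p=p$, so $D_i(\bar q\|p)\le\mathbb ED_i(\hat q\|\hat p)\le\sigma_i$. Thus $\bar q\in\mathcal U$, and

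$$
\Phi(\bar q)\le\mathbb E\rho_i(\hat p,W)\le\rho_i(p,W)+e_N .
$$

The last inequality uses Assumption 1 with $\delta=1/N$, and the bound $H$ on the failure event. By (11), $\|\bar q-q^\star\|_1\le\sqrt{2e_N/\beta}$. Replacing $q^\star$ with $\bar q$ in (12) therefore costs at most $\alpha\sqrt{2e_N/\beta}$. ∎
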